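# A Complex Noise Approach to Neural Networks Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider constant-depth networks of width $d$ with a strongly bounded activation, whose weight matrices have bounded spectral norm and lie within Frobenius distance $R$ of fixed matrices. Their sample complexity is $\tilde O(dR^2/\epsilon^2)$. This has been proved using approximate description length and using multicovers. Both proofs develop a calculus for a new complexity measure and apply it layer by layer. We give a short proof that uses only ordinary covering numbers. Gaussian concentration and the maximum modulus principle show that *complex* Gaussian noise on the weights barely moves any neuron, and a volume argument then covers the whole class at once. The logarithmic factor in the generalization bound for depth $t$ improves from $\log^{t+2}$ to $\log^{3/2}$.

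## 1 Introduction

Norm-based bounds can guarantee generalization from fewer examples than a network has parameters. Daniely & Granot (2019) proved such a bound for constant-depth networks with activations like the sigmoid and the softplus. Suppose that the inputs have norm at most $\sqrt d$, and that the weights have spectral norm $O(1)$ and Frobenius distance at most $R$ from initialization. Then $\tilde O(dR^2/\epsilon^2)$ examples suffice for accuracy $\epsilon$. The paper *A Multicover Approach to Neural Networks Sample Complexity*, cited below as [MC], gives a second proof. Its main result, Theorem 3.12, bounds the expected worst-case generalization gap on $m$ examples by a constant times
$$\sqrt{dR^2/m}\;\log^{t+2}(Rdm).$$

Both proofs sparsify the weights and derive rules for how complexity behaves under sums, products and linear maps. They pass through each activation by applying these rules to its Taylor expansion, and then solve a recursion over the layers.

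We prove the theorem, with a smaller logarithmic factor, without these steps. The proof has two parts.

1. Adding complex Gaussian noise of level $\sigma\approx\epsilon/\sqrt{d\log(dm)}$ to the weights is likely to move every neuron, on every example, by at most $\epsilon$ (Lemma 3.3).
2. Any map with this stability sends a set of radius $O(R)$ to a set whose log covering number is $O(R^2/\sigma^2)$ (Lemma 2.4).

Standard chaining finishes the proof. The second part is a classical argument, and our contribution is the first. We use no result of [MC] or of Daniely & Granot, only textbook facts that we state.

### 1.1 Real noise and bias

An example shows why the noise should be complex. Fix $\mathbf x\in\mathbb R^d$ of norm $\sqrt d$, and for a $d\times d$ matrix $V$ let
$$f(V)=\frac1{\sqrt d}\sum_{j=1}^d\cos\big((V\mathbf x)_j\big).$$
On real matrices $f$ is $\sqrt d$-Lipschitz. If $G$ has independent $N(0,\sigma^2)$ entries, $f(G)$ therefore fluctuates by only $O(\sigma\sqrt d)$. However, $\mathbb Ef(G)=\sqrt d\,e^{-\sigma^2d/2}$, while $f(0)=\sqrt d$. At the level $\sigma\approx1/\sqrt d$ that we need, the bias has order $\sqrt d$.

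Now give the noise an independent imaginary part of the same size. For independent $a,b\sim N(0,\sigma^2d)$ we have $\mathbb E\cos(a+\mathrm ib)=\mathbb E\cos a\cdot\mathbb E\cosh b=1$, so the bias disappears. This is the mean value property of holomorphic functions. A general strongly bounded activation is holomorphic only on a strip around the real axis, so we must also keep every neuron inside that strip. The maximum principle will control the bias and do this at the same time.

## 2 Complex Noise

### 2.1 Notation

For real or complex arrays, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the largest modulus of an entry. The covering number $N_\infty(\mathcal X,\epsilon)$ is the least size of a subset of $\mathcal X$ that comes within $\|\cdot\|_\infty$-distance $\epsilon$ of every point of $\mathcal X$. Logarithms are natural unless marked otherwise, and $\lesssim$ hides a constant factor.

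### 2.2 Basic definitions

Let $\mathcal V=\mathbb C^p$ with the Euclidean norm. *Complex noise of level $\sigma$* is a random vector $G\in\mathcal V$ whose $2p$ real and imaginary parts are independent $N(0,\sigma^2)$ variables. For a complex scalar $\omega$ with $|\omega|=1$, the vectors $\omega G$ and $G$ have the same law.

**Definition 2.1.** A continuous map $F:\mathcal V\to\mathbb C^{p'}$ is *$(\sigma,\epsilon)$-stable* at $w$ if complex noise of level $\sigma$ satisfies
$$\Pr\big(\|F(w+G)-F(w)\|_\infty\le\epsilon\big)\ge7/8 .$$

### 2.3 Some preliminary facts

**Fact 2.2.** *Let $G$ be complex noise of level $\sigma$.*

1. *If $f:\mathcal V\to\mathbb C$ is $L$-Lipschitz, then $\Pr(|f(G)-\mathbb Ef(G)|>u)\le4e^{-u^2/(4L^2\sigma^2)}$ for all $u>0$.*
2. *If $G$ is a matrix with at most $d$ rows and $d$ columns, then $\mathbb E\|G\|\le4\sigma\sqrt d$.*

These are Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) and the norm bound for Gaussian matrices (Vershynin, 2018, Theorem 7.3.1), applied to real and imaginary parts.

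**Fact 2.3** (Maximum modulus principle). *A function that is continuous on the closed unit disc and holomorphic inside it attains its largest modulus on the unit circle.*

### 2.4 Stability and covering numbers

The next lemma adapts the Gaussian volume proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991, Section 3.3).

**Lemma 2.4.** *Suppose that $\mathcal W\subset\mathcal V$ lies within distance $D$ of a point $w^0$, and that $F$ is $(\sigma,\epsilon)$-stable at every point of $\mathcal W$. Then $\log N_\infty(F(\mathcal W),2\epsilon)\le2D^2/\sigma^2$.*

*Proof.* Take $w_1,\dots,w_N\in\mathcal W$ whose images are pairwise more than $2\epsilon$ apart. The sets $U_j=\{v:\|F(v)-F(w_j)\|_\infty\le\epsilon\}$ are disjoint. Let $\gamma_w$ be the density of $w+G$. Completing the square gives $\int\gamma_w^2/\gamma_{w^0}=e^{\|w-w^0\|^2/\sigma^2}$. By stability and Cauchy–Schwarz,
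$$(7/8)^2\le\Big(\int_{U_j}\gamma_{w_j}\Big)^2\le e^{D^2/\sigma^2}\int_{U_j}\gamma_{w^0}.$$
Summing over $j$ and using $(8/7)^2<\sqrt2$, we get $N\le\sqrt2\,e^{D^2/\sigma^2}$. Either $N=1$ or $\sqrt N\le N/\sqrt2$, and in both cases $\log N\le2D^2/\sigma^2$. The image of a largest such family is a $2\epsilon$-cover. $\square$

## 3 Complex Noise for Neural Networks Sample Complexity

### 3.1 Networks with complex weights

We work in the setting of [MC]. The instance space $\mathcal Z$ is the ball of radius $\sqrt{d_0}$ in $\mathbb R^{d_0}$. Fix matrices $W_i^0\in\mathbb R^{d_i\times d_{i-1}}$ for $i=1,\dots,t$, and put $d=\max(d_0,\dots,d_t)$. Let $\mathcal W$ be the set of real tuples $W=(W_1,\dots,W_t)$ with
$$\|W_i-W_i^0\|\le r\quad\text{and}\quad\|W_i-W_i^0\|_F\le R\qquad\text{for all }i.$$
For an activation $\rho$, applied entrywise, the class is
$$\mathcal H=\{h_W=W_t\circ\rho\circ W_{t-1}\circ\cdots\circ\rho\circ W_1:\ W\in\mathcal W\}.$$
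We assume that $t$, $r$ and all $\|W_i^0\|$ are at most $C$. A *constant* is a quantity that depends only on $C$, on $\rho$ and, in Section 3.2, on the bounds assumed for the loss.

#### 3.1.1 Strongly bounded activation

**Definition 3.1** (Daniely & Granot, 2019). A smooth $\rho:\mathbb R\to\mathbb R$ is *$B$-strongly-bounded* if $|\rho^{(n)}(x)|\le n!B^n$ for all $x\in\mathbb R$ and $n\ge1$.

Fix such a $\rho$. We may assume $B\ge1$. Put $\eta=1/(2B)$ and $\Sigma=\{z\in\mathbb C:|\operatorname{Im}z|\le\eta\}$.

The Taylor series of $\rho$ at any real point converges in the open disc of radius $1/B$. By the Lagrange remainder formula, it equals $\rho$ at the real points of that disc. These series therefore agree on overlaps, and extend $\rho$ holomorphically to $\{|\operatorname{Im}z|<2\eta\}$. For $z\in\Sigma$, expanding at $\operatorname{Re}z$ gives $|\rho'(z)|\le\sum_{n\ge1}nB^n\eta^{n-1}=4B$. So $\rho$ is $4B$-Lipschitz on $\Sigma$.

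#### 3.1.2 The clipped network

To apply Gaussian concentration we need a network that is defined and Lipschitz for all complex weights. Let $\mathcal V=\prod_i\mathbb C^{d_i\times d_{i-1}}$, with the Euclidean norm $\|V\|_F=(\sum_i\|V_i\|_F^2)^{1/2}$. Let $\Pi$ be the nearest-point projection of $\mathbb C$ onto $\Sigma$. Let $P$ be the nearest-point projection, in Frobenius norm, onto the complex matrices of spectral norm at most $\kappa=2C+1$. Both project onto closed convex sets, so both are $1$-Lipschitz. For $V\in\mathcal V$ and $\mathbf x\in\mathcal Z$ define
$$\mathbf a_0=\mathbf x,\qquad\mathbf z_i=P(V_i)\,\mathbf a_{i-1},\qquad\mathbf a_i=\rho(\Pi\,\mathbf z_i),$$
where $\Pi$ also acts entrywise. At $V=W\in\mathcal W$ the projections do nothing, every $\mathbf z_i$ is real, and $\mathbf z_t=h_W(\mathbf x)$.

Fix $\mathbf x_1,\dots,\mathbf x_m\in\mathcal Z$. A *neuron* of layer $i$ is one coordinate of $\mathbf z_i$ at one of these inputs, viewed as a function $f:\mathcal V\to\mathbb C$. There are at most $tdm$ neurons.

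**Lemma 3.2.** *There is a constant $K\ge1$ such that every neuron is $K\sqrt d$-Lipschitz.*

*Proof.* We have $\|\mathbf a_0\|\le\sqrt d$ and $\|\mathbf a_i\|\le|\rho(0)|\sqrt d+4B\kappa\|\mathbf a_{i-1}\|$, so $\|\mathbf a_i\|\lesssim\sqrt d$ for all $i$. Mark with primes the vectors computed by other weights $V'$ on the same input. Then $\mathbf a_0'=\mathbf a_0$, and
$$\|\mathbf z_i-\mathbf z_i'\|\le\|V-V'\|_F\|\mathbf a_{i-1}\|+\kappa\|\mathbf a_{i-1}-\mathbf a_{i-1}'\|,\qquad\|\mathbf a_i-\mathbf a_i'\|\le4B\|\mathbf z_i-\mathbf z_i'\|.$$
Hence $\|\mathbf z_i-\mathbf z_i'\|\lesssim\sqrt d\,\|V-V'\|_F$ for all $i$. $\square$

#### 3.1.3 Stability of the network

The next lemma is the heart of the proof. We follow each neuron along the disc $\{W+\zeta G:|\zeta|\le1\}$. Concentration makes it nearly constant on the boundary circle. The maximum principle then makes it nearly constant on the whole disc, which contains both $W$ and $W+G$.

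**Lemma 3.3.** *There is a constant $c>0$ with the following property. Let $W\in\mathcal W$ and $0<\epsilon\le\eta$, and let $G\in\mathcal V$ be complex noise of level $\sigma=c\epsilon/\sqrt{d\log(2dm)}$. With probability at least $7/8$, every neuron $f$ satisfies $|f(W+G)-f(W)|\le\epsilon$.*

*Proof.* Write $\phi_f(\zeta)=f(W+\zeta G)$ and $\mu_f=\mathbb Ef(W+G)$.

*On the circle.* Let $q=\lceil4\pi K\sqrt t\,d\rceil$, and consider the events

- (a) $\|G_i\|\le\epsilon$ for every $i$;
- (b) $|\phi_f(\omega)-\mu_f|\le\epsilon/4$ for every neuron $f$ and every $q$-th root of unity $\omega$.

Bound the failure of (a) by Fact 2.2(2) and Markov's inequality. Bound the failure of (b) by Fact 2.2(1) and Lemma 3.2, recalling that $\omega G$ has the law of $G$. The total failure probability is at most
$$\frac{4t\sigma\sqrt d}{\epsilon}+4qtdm\,\exp\Big(-\frac{\epsilon^2}{64K^2d\sigma^2}\Big)\le5tc+4qtdm\,(2dm)^{-1/(8Kc)^2}.$$
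Since $qtdm\lesssim(2dm)^2$ and $2dm\ge2$, this is at most $1/8$ for a small enough constant $c$.

Fix $G$ satisfying (a) and (b). By (a), $\|G\|_F\le\sqrt{td}\,\epsilon$, so each $\phi_f$ is $K\sqrt t\,d\epsilon$-Lipschitz on $\mathbb C$. Every point of the unit circle is within $\pi/q$ of a $q$-th root of unity, and over that distance $\phi_f$ changes by at most $\epsilon/4$. With (b), this gives
$$|\phi_f(\zeta)-\mu_f|\le\epsilon/2\qquad\text{for every neuron }f\text{ and all }|\zeta|=1.\tag{1}$$

*Inside the disc.* For $|\zeta|\le1$ we have $\|W_i+\zeta G_i\|\le2C+\epsilon\le\kappa$, so $P$ does nothing. Suppose that, at each input, $\mathbf a_{i-1}$ is a holomorphic function of $\zeta$ in the open unit disc. This holds for $i=1$, as $\mathbf a_0$ is constant. Then $\mathbf z_i=(W_i+\zeta G_i)\mathbf a_{i-1}$ is holomorphic too. For every neuron $f$ of layer $i$, Fact 2.3 now extends (1) to the whole disc, including $\zeta=0$. Therefore
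$$|\phi_f(\zeta)-\phi_f(0)|\le\epsilon\qquad\text{for all }|\zeta|\le1.\tag{2}$$
Since $\phi_f(0)$ is real and $\epsilon\le\eta$, the entries of $\mathbf z_i$ stay in $\Sigma$. So $\Pi$ does nothing either, and $\mathbf a_i=\rho(\mathbf z_i)$ is holomorphic. By induction, (2) holds in every layer. Take $\zeta=1$. $\square$

### 3.2 Neural network sample complexity via stability

#### 3.2.1 Covering numbers and sample complexity

Let $\ell:\mathbb R^{d_t}\times\mathcal Y\to[0,\infty)$ be a loss and $\mathcal D$ a distribution on $\mathcal Z\times\mathcal Y$. The *representativeness* of a sample $S=((\mathbf x_k,y_k))_{k\le m}$ is
$$\mathrm{rep}_{\mathcal D}(S,\mathcal H)=\sup_{h\in\mathcal H}\Big(\mathbb E_{(\mathbf x,y)\sim\mathcal D}\,\ell(h(\mathbf x),y)-\frac1m\sum_{k=1}^m\ell(h(\mathbf x_k),y_k)\Big).$$
Write $\mathcal H(\mathbf x_1,\dots,\mathbf x_m)=\{(h(\mathbf x_1),\dots,h(\mathbf x_m)):h\in\mathcal H\}$. Lipschitz conditions on $\ell$ refer to its first argument. We use the following form of Dudley's chaining bound, whose standard proof is in Appendix A.1.

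**Lemma 3.4.** *Let $\ell$ take values in $[0,1]$ and be $1$-Lipschitz w.r.t. $\|\cdot\|_\infty$, and let $n>0$. Suppose that $\log N_\infty(\mathcal H(\mathbf x_1,\dots,\mathbf x_m),\epsilon)\le n/\epsilon^2$ for all inputs and all $0<\epsilon\le1$. Then $\mathbb E_{S\sim\mathcal D^m}\,\mathrm{rep}_{\mathcal D}(S,\mathcal H)\lesssim\sqrt{n/m}\,\log(2m)$.*

#### 3.2.2 Sample complexity of neural networks

**Theorem 3.5.** *Let $\rho$ be strongly bounded, and let $\ell$ be $O(1)$-bounded and $O(1)$-Lipschitz w.r.t. $\|\cdot\|_\infty$. For all $R>0$, $m\ge1$ and $\mathcal D$,*
$$\mathbb E_{S\sim\mathcal D^m}\,\mathrm{rep}_{\mathcal D}(S,\mathcal H)\lesssim\sqrt{\frac{dR^2}{m}}\,\sqrt{\log(2dm)}\,\log(2m).$$

After dividing $\ell$ by a constant, this follows from Lemma 3.4 and the next lemma.

**Lemma 3.6.** *For all $\mathbf x_1,\dots,\mathbf x_m\in\mathcal Z$ and $0<\epsilon\le1$,*
$$\log N_\infty(\mathcal H(\mathbf x_1,\dots,\mathbf x_m),\epsilon)\lesssim\frac{dR^2\log(2dm)}{\epsilon^2}.$$

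*Proof.* Let $F$ list the neurons of layer $t$, so that $F(\mathcal W)=\mathcal H(\mathbf x_1,\dots,\mathbf x_m)$. By Lemma 3.3, $F$ is $(\sigma,\eta\epsilon)$-stable at every point of $\mathcal W$ for $\sigma=c\eta\epsilon/\sqrt{d\log(2dm)}$. The set $\mathcal W$ lies within distance $\sqrt t\,R$ of $(W_1^0,\dots,W_t^0)$, and $2\eta\epsilon\le\epsilon$. Lemma 2.4 bounds the left side by $2tR^2/\sigma^2$. $\square$

**Remark 3.7.** Theorem 3.5 implies Theorem 3.12 of [MC], because $\sqrt{\log(2dm)}\log(2m)\lesssim\log^{t+2}(Rdm)$ for $R\ge1$ and $dm\ge2$. For small arguments, the logarithm in [MC] needs a convention such as $\log((2+R)dm)$, and with it the implication holds for all parameters. Some convention is necessary: the literal bound fails for $R$ of order $1/(dm)$ (Appendix A.2).

## 4 Related Work

Table 1 summarizes the closest results.

Table 1: Sample complexity for constant depth and bounded spectral norms. Inputs have norm at most $\sqrt d$ unless noted.

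| Paper | Bound | Setting | Technique |
|---|---|---|---|
| Neyshabur et al. (2018) | $\tilde O(d^2R^2/\epsilon^2)$ | ReLU, margin loss | real noise, PAC-Bayes |
| Daniely & Granot (2019) | $\tilde O(dR^2/\epsilon^2)$ | strongly bounded $\rho$ | approximate description length |
| [MC] | $\tilde O(dR^2/\epsilon^2)$ | strongly bounded $\rho$ | multicovers |
| Daniely & Granot (2024) | $\tilde O(d(R^2+1)/\epsilon^2)$ | Lipschitz $\rho$, two layers | approximate description length |
| Shamir (2026) | $\tilde O(R^4/\epsilon^4)$ | Lipschitz $\rho$, $W^0=0$, inputs in the unit ball | sampling neurons |
| This paper | $\tilde O(dR^2/\epsilon^2)$ | strongly bounded $\rho$ | complex noise |

The rate, the class of activations, and the insight that analyticity can be used to remove bias are due to Daniely & Granot (2019). They estimate each Taylor monomial by a product of independent estimators. [MC] recasts this in terms of covers, using a minimax theorem, sparsification, product rules, median amplification and Taylor truncation. In both papers each layer costs further logarithmic factors. Here one noise vector serves all layers, and the class is counted once. The results of Daniely & Granot (2024) and Shamir (2026) allow the ReLU, but do not imply Theorem 3.5.

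Deriving generalization from stability under real Gaussian weight noise is a standard PAC-Bayes strategy (Langford & Caruana, 2001; Neyshabur et al., 2018). Nagarajan & Kolter (2019) control the perturbation of the pre-activations one layer after another, as we do. Banerjee et al. (2020) and Lemire Paquin et al. (2026) use smoothness to bound the cost of removing the noise. The counting in Lemma 2.4 follows Talagrand's proof of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann, with the usual $\chi^2$ change of measure in place of symmetry. We know of no earlier use of complex weight noise and the maximum principle to bound sample complexity.

## 5 Future Directions

Holomorphy is used only in the second half of Lemma 3.3. It would be interesting to find a substitute for that step for deep ReLU networks. Our constants grow with the depth, and we have not tried to optimize them.

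## A Omitted Proofs

### A.1 Chaining

*Proof of Lemma 3.4.* For $\mathcal A\subset\mathbb R^m$ let $\mathrm{Rad}(\mathcal A)=\frac1m\mathbb E\sup_{\mathbf v\in\mathcal A}\langle\mathbf s,\mathbf v\rangle$, with $\mathbf s$ uniform in $\{\pm1\}^m$. We use two textbook facts (Shalev-Shwartz & Ben-David, 2014, Chapter 26).

- *Symmetrization:* $\mathbb E_S\,\mathrm{rep}_{\mathcal D}(S,\mathcal H)\le2\,\mathbb E_S\mathrm{Rad}(\mathcal A)$ for $\mathcal A=\{(\ell(h(\mathbf x_k),y_k))_{k\le m}:h\in\mathcal H\}$.
- *Massart's lemma:* $\mathrm{Rad}(\mathcal B)\le b\sqrt{2\log|\mathcal B|/m}$ for finite $\mathcal B\subset[-b,b]^m$.

Fix $S$. We have $\log N_\infty(\mathcal A,\epsilon)\le n/\epsilon^2$ for every $\epsilon>0$: for $\epsilon\le1$ because $\ell$ is $1$-Lipschitz, and for $\epsilon>1$ because $\mathcal A\subset[0,1]^m$. For $j\ge0$ choose a cover $\mathcal A_j$ of radius $\epsilon_j=2^{1-j}\sqrt n$ with $\log|\mathcal A_j|\le4^{j-1}$. Since $e^{1/4}<2$, the cover $\mathcal A_0$ is a single point. Let $\mathbf v_j\in\mathcal A_j$ be nearest to $\mathbf v\in\mathcal A$, put $J=\lceil\log_2\sqrt m\rceil$, and write
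$$\mathbf v=\mathbf v_0+\sum_{j=1}^J(\mathbf v_j-\mathbf v_{j-1})+(\mathbf v-\mathbf v_J).$$
The first term contributes nothing to $\mathrm{Rad}(\mathcal A)$, and the last contributes at most $\epsilon_J\le2\sqrt{n/m}$. The $j$-th difference lies in $[-3\epsilon_j,3\epsilon_j]^m$ and takes at most $\exp(2\cdot4^{j-1})$ values. By Massart's lemma it contributes at most $3\epsilon_j2^j/\sqrt m=6\sqrt{n/m}$. Thus $\mathrm{Rad}(\mathcal A)\le(6J+2)\sqrt{n/m}$. $\square$

### A.2 Very small radii

This example supports Remark 3.7 and is not used in the proof of Theorem 3.5. Take $t=r=1$, $W_1^0=0$, $d_0=d_1=d=2^m$ and $R\le1/\sqrt d$. Let $\mathbf x=\sqrt d\,\mathbf e_1$ always, let $y$ be uniform in $\{0,1\}^d$, and let $\ell(\mathbf v,y)=\min(1,\max_jy_j|v_j|)$.

With probability $1-(1-2^{-m})^d\ge1/2$, some coordinate $j$ is zero in all $m$ labels. The matrix $R\,\mathbf e_j\mathbf e_1^\top$ then has empirical loss $0$ and true loss $R\sqrt d/2$. The zero matrix shows that the representativeness is never negative, so its expectation is at least $R\sqrt d/4$. For $R=a/(dm)$ with fixed $a>0$ and $m\to\infty$, this is not $O\big(\sqrt{dR^2/m}\,\log^3(Rdm)\big)$.
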